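# On the Depth Dependence of the Deformation Stability of Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet scattering network is a convolutional network with fixed wavelet filters and modulus nonlinearities. Its basic guarantee is deformation stability: warping the input slightly changes the features only slightly. The known estimates need more than one derivative of the warping, and they lose a factor equal to the depth. Nicola and Trapasso asked whether both defects can be removed, so that the network is stable to Lipschitz deformations uniformly in depth. We determine the optimal constant in this problem. For every sufficiently smooth and localized analytic Littlewood–Paley wavelet, in every dimension, the constant at depth $m$ is of order exactly $m$. The upper bound follows from a classical square function estimate. Our main contribution is the matching lower bound, which shows that errors created in different layers can add up coherently, even though every layer is nonexpansive and conserves energy.

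## 1 Introduction

A useful representation of images or sounds should not change much when the signal is slightly warped. The scattering transform [8] is the standard model of a convolutional network for which this can be proved. Each layer applies a wavelet transform and a pointwise modulus, and the features are local averages of the results. Stability is proved by bounding the error that the deformation creates in one layer, and then summing over the layers.

This argument raises two questions. The first is how regular the deformation must be. The natural, scale-invariant measure of a displacement field is its Lipschitz constant, but the estimate in [8] also involves second derivatives. The second question is whether the sum over layers is wasteful. A sum of $m$ errors has size $m$ only if they point in a common direction, and here they are created at different scales and separated by nonlinearities.

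Earlier work has mostly addressed the first question. Nicola and Trapasso [9] proved stability for $C^\alpha$ deformations with $\alpha>1$, and instability for $\alpha<1$. They left the Lipschitz case open, and proposed an estimate for it with no dependence on depth. Getter and Trapasso [6] studied related thresholds for wave-packet filters. Führ and Getter [5] showed that energy can decay arbitrarily slowly across layers. Hence the sum in the upper bound can diverge, but this does not bound the actual error from below. The estimates in [12] do not depend on depth, but they rely on a band limit on the signal. A factor linear in depth also appears in the upper bounds for convolutional kernel networks [2].

In this paper we answer both questions for Lipschitz deformations. One bounded derivative suffices for stability, and the linear dependence on depth cannot be improved. In particular, the estimate proposed in [9] is false, and it remains false with any sublinear loss in depth.

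## 2 Preliminaries

### 2.1 Wavelet scattering networks

Signals are real functions in $L^2(\mathbb R^d)$. Let $G$ be a finite group of orthogonal maps containing $-I$, and let $G^+$ be a set of representatives of $G/\{\pm I\}$. Put $\Lambda=\{2^jr:j\in\mathbb Z,\ r\in G^+\}$, and let $\Lambda_J$ be the part with $j>-J$. For a complex wavelet $\psi$, a real low-pass filter $\phi$, and $\lambda=2^jr$, set
$$\psi_\lambda(y)=2^{jd}\psi(2^jr^{-1}y),\qquad \phi_J(y)=2^{-Jd}\phi(2^{-J}y),\qquad W_\lambda f=f*\psi_\lambda,\qquad A_Jf=f*\phi_J .$$
As in [9], we assume that $\psi$ and $\phi$ are $C^2$ and are $O((1+|y|)^{-d-3})$ together with their first two derivatives. We also assume that $\hat\psi(0)=0$, $\hat\phi(0)=1$, and
$$|\hat\phi_J(\omega)|^2+\tfrac12\sum_{\lambda\in\Lambda_J}\big(|\hat\psi_\lambda(\omega)|^2+|\hat\psi_\lambda(-\omega)|^2\big)=1. \tag{1}$$

For a *path* $p=(\lambda_1,\dots,\lambda_l)$ of length $|p|=l$, put
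$$U[p]f=|W_{\lambda_l}\cdots|W_{\lambda_1}f|\cdots|,\qquad U[\emptyset]f=f,\qquad S_J[p]f=A_JU[p]f.$$
We write $U^lf=(U[p]f)_{|p|=l}$ and $S_J^mf=(S_J[p]f)_{|p|\le m}$, where the paths have entries in $\Lambda_J$. These families carry the $\ell^2(L^2)$ norm. By (1), the maps $U^l$ and $S_J^m$ are nonexpansive, including for $m=\infty$ [8, Section 2.3].

For the lower bound we assume that $\psi$ is *one-sided*. By this we mean that $\nabla\hat\psi(0)=0$ and that, for some unit vector $\nu$,
$$\Delta(\omega):=\sum_{\lambda\in\Lambda}(\lambda\nu\cdot\omega)\big(|\hat\psi_\lambda(\omega)|^2-|\hat\psi_\lambda(-\omega)|^2\big)>0\qquad\text{for all }\omega\ne0. \tag{2}$$
Analytic wavelets are one-sided (Section 4). Unless stated otherwise, constants depend only on $d$, $G$, $\psi$ and $\phi$.

### 2.2 The problem of Lipschitz deformations

Let $\tau:\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz, with $\|D\tau\|_\infty\le1/2$. Put
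$$L_\tau f(y)=f(y-\tau(y)),\qquad K_J(\tau)=2^{-J}\|\tau\|_\infty+\|D\tau\|_\infty .$$
The theorems in [8, 9] bound $\|S_J^\infty L_\tau f-S_J^\infty f\|$ by $\sum_l\|U^lf\|$ times a cost larger than $K_J(\tau)$. That cost contains a logarithmic factor and a Hölder or Lipschitz seminorm of $D\tau$. The estimate proposed in [9, (1.6)] is
$$\|S_J^\infty L_\tau f-S_J^\infty f\|\le C\,K_J(\tau)\,\|f\|. \tag{3}$$
For band-limited signals, and under an energy decay assumption, it is proved there up to an arbitrarily small power of the bandwidth.

### 2.3 Haar scattering

We also use the Haar scattering network of [3]. For $0\le k\le N$, a *route* is a bit string $q=(q_{k+1},\dots,q_N)$. Let $\mathcal H_k$ be the space of families $e=(e_q)$ of real functions on $\{0,1\}^k$, indexed by these routes, with
$$\|e\|^2=\sum_q\operatorname{avg}_x e_q(x)^2 .$$
Starting from $u_\emptyset=F\in\mathcal H_N$, the network processes the *levels* $k=N,\dots,1$ by
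$$u_{0q}(x)=\frac{u_q(x0)+u_q(x1)}2,\qquad u_{1q}(x)=\frac{|u_q(x0)-u_q(x1)|}2,\qquad x\in\{0,1\}^{k-1}. \tag{4}$$

A *sign pattern* assigns a sign $\sigma_q(x)$ to every difference in (4). Replacing the modulus by multiplication with that sign gives an orthogonal map $H_k:\mathcal H_k\to\mathcal H_{k-1}$, whose inverse is
$$e_q(xb)=e_{0q}(x)+(-1)^b\sigma_q(x)\,e_{1q}(x). \tag{5}$$
The pattern is *compatible* with $F$ if $\sigma_q(x)(u_q(x0)-u_q(x1))\ge0$ everywhere. The maps $H_k$ then reproduce (4).

For $k\ge2$, define an orthogonal map $D_k$ of $\mathcal H_{k-1}$ by
$$(D_ke)_{0q}(x)=(-1)^{x_{k-1}}\sigma_q(x)e_{1q}(x),\qquad (D_ke)_{1q}(x)=-(-1)^{x_{k-1}}\sigma_q(x)e_{0q}(x).$$
Given a set $\mathcal A$ of levels, put
$$V=\sum_{k\in\mathcal A}H_1\cdots H_{k-1}D_kH_k\cdots H_NF. \tag{6}$$
In Section 7, $V$ will be the first-order effect of a deformation that acts at the levels in $\mathcal A$.

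## 3 Main results

### 3.1 Linear growth of the stability constant

**Definition 1.** The *stability constant* at depth $m$ is
$$\mathcal C_m=\sup\frac{\|S_J^mL_\tau f-S_J^mf\|}{K_J(\tau)\,\|f\|},$$
where the supremum is over $f\ne0$ and bounded Lipschitz $\tau\neq0$ with $\|D\tau\|_\infty\le1/2$.

By dyadic rescaling, $\mathcal C_m$ does not depend on $J$.

**Theorem 2.** *If $\psi$ is one-sided, there are constants $c,C>0$ such that*
$$c\,m\le\mathcal C_m\le C\,m\qquad\text{for all }m\ge1 .$$
*For large $m$, the lower bound is achieved by $f,\tau\in C_c^\infty$ with $K_J(\tau)$ arbitrarily small.*

Since $\|U^lf\|\le\|f\|$, the upper bound is a consequence of the following estimate, which does not need one-sidedness.

**Proposition 3.** *For $0\le m\le\infty$ and $\|D\tau\|_\infty\le1/2$,*
$$\|S_J^mL_\tau f-S_J^mf\|\le C\,K_J(\tau)\sum_{l=0}^m\|U^lf\| .$$

Theorem 2 is a worst-case statement for the cost $K_J$. Our examples have very large bandwidth, and their deformations have large second derivatives. We make no claim about the optimal dependence on bandwidth, or about costs that include higher derivatives.

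### 3.2 Coherent errors in Haar scattering

For $\|F\|=1$, each term of (6) is a unit vector. The lower bound rests on the fact that these vectors can be aligned, up to a constant factor.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $n=2^R\ge2$ there are an integer $N$, a set $\mathcal A\subset\{2,\dots,N\}$ of $n/2$ levels, a sign pattern, and unit vectors $F\in\mathcal H_N$ and $e\in\mathcal H_0$, such that:*

1. *all entries of $F$ and of every $H_k\cdots H_NF$ are strictly positive;*
2. *$e$ is supported on routes with at most $C_0n$ ones;*
3. *$\langle V,e\rangle\ge c_0n$.*

The number $N$ is much larger than $n$. This is harmless, because only the ones in a route consume layers of the wavelet network.

## 4 Examples

*Analytic wavelets.* Suppose that $\hat\psi$ vanishes on a half-space $\{\nu\cdot\omega\le0\}$. Then $\nabla\hat\psi(0)=0$. Every term of (2) is nonnegative, and by (1) at least one is positive. So Theorem 2 covers smooth band-limited analytic wavelets on the line and their directional versions for images.

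*Nearly analytic wavelets.* In dimension one, the assumptions of [11] and [9, Proposition 2.4] also imply one-sidedness. They require $\hat\psi(\omega)=O(|\omega|^{1+\alpha})$ at zero for some $\alpha>0$. They also require $|\hat\psi(-2^j\omega)|\le|\hat\psi(2^j\omega)|$ for each $\omega>0$, with strict inequality for some $j$.

*Infinite depth.* Inequality (3) would give $\sup_m\mathcal C_m<\infty$, so it fails for all these wavelets. By Proposition 3 it becomes true when $\|f\|$ is replaced by $\sum_l\|U^lf\|$.

*Weaker mixed norms.* For $s>1$, the sum in Proposition 3 cannot be replaced by $(\sum_{l\le m}\|U^lf\|^s)^{1/s}$, since this would give $\mathcal C_m=O(m^{1/s})$.

## 5 Proof of Proposition 3

We cite the $T(1)$ theorem for square functions [4, 10], in its dyadic form.

**Lemma 5.** *Let $\Theta_j$, $j\in\mathbb Z$, be integral operators whose kernels are Lipschitz in $y'$ and satisfy*
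$$|\Theta_j(y,y')|+2^{-j}|\nabla_{y'}\Theta_j(y,y')|\le\beta\,2^{jd}(1+2^j|y-y'|)^{-d-1}.$$
*Suppose that $\sum_{2^{-j}\le t}\int_B|\Theta_j1|^2\le\beta^2t^d$ for every ball $B$ of radius $t$. Then $\sum_j\|\Theta_jg\|^2\le C_d\beta^2\|g\|^2$.*

*Proof of Proposition 3.* Write $\epsilon=\|D\tau\|_\infty$, $\theta(y)=y-\tau(y)$, $L=L_\tau$ and $\mathcal J=\det D\theta$. The map $\theta$ is bi-Lipschitz, $L^{\pm1}$ are uniformly bounded, and $|\mathcal J^{\pm1}-1|\le C\epsilon$. Let $\Theta_\lambda$ have kernel $\psi_\lambda(y-y')-\psi_\lambda(\theta y-\theta y')$. A change of variables gives
$$W_\lambda g=\Theta_\lambda g+LW_\lambda L^{-1}(g/\mathcal J). \tag{7}$$

The segment from $y-y'$ to $\theta y-\theta y'$ has length at most $\epsilon|y-y'|$, and its distance from the origin is at least $|y-y'|/2$. The mean value theorem, applied to $\psi_\lambda$ and $\nabla\psi_\lambda$, gives the kernel bound of Lemma 5 with $\beta=C\epsilon$.

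By (7), $\Theta_\lambda1=-LW_\lambda b$, where $b=(\mathcal J^{-1}-1)\circ\theta^{-1}$ and $\|b\|_\infty\le C\epsilon$. A ball of radius $t$ is mapped by $\theta$ into a ball $B'$ of radius $2t$. By (1),
$$\sum_\lambda\|W_\lambda(b1_{2B'})\|^2\le C\epsilon^2t^d.$$
On $B'$, the rest of $b$ contributes at most $C\epsilon(2^jt)^{-1}$ to $W_\lambda b$, for $\lambda=2^jr$. So the second hypothesis of Lemma 5 also holds with $\beta=C\epsilon$. Applying the lemma for each $r\in G^+$, and then (7) with $g=Lf$, we obtain
$$\sum_\lambda\|W_\lambda Lf-LW_\lambda f\|^2\le C\epsilon^2\|f\|^2. \tag{8}$$

Next, $A_JLf-A_Jf$ is the image of $Lf$ under the kernel $\phi_J(y-y')-\phi_J(y-\theta y')\mathcal J(y')$. Differentiate along the uniformly bi-Lipschitz maps $y'-s\tau(y')$, $0\le s\le1$. This shows that the kernel has $L^1$ norm at most $CK_J(\tau)$ in each variable. By Schur's test,
$$\|A_JLf-A_Jf\|\le CK_J(\tau)\|f\|. \tag{9}$$

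We finish by telescoping, as in [8]. For $m<\infty$, let $Z_l$ be the output of the network when $L$ is inserted just after the $l$-th modulus. Thus $Z_0=S_J^mLf$ and $Z_{m+1}=S_J^mf$. The modulus commutes with $L$, and the remaining layers are nonexpansive. Hence (8) and (9) give $\|Z_l-Z_{l+1}\|\le CK_J(\tau)\|U^lf\|$. Sum over $l$. The case $m=\infty$ follows by monotone convergence. ∎

## 6 Proof of Theorem 4

The signal will be the indicator of the strings accepted by a pointer-chasing program. Many of its differences in (4) vanish, and there the signs are free. We use these signs to steer a random test vector, so that it keeps returning to the support of the signal with the correct orientation. The aim is the one familiar from error correction in quantum metrology [13], namely to preserve the coherent accumulation of small rotations. No result from that field is used.

### 6.1 The signal

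The program has registers $r=0,\dots,R$. Register $r$ holds a word of $b_r=5+\lfloor r/2\rfloor$ bits. With $M_r=2^{b_r}$, we have
$$M_0=32,\qquad \sum_rM_r^{-1}\le\tfrac18,\qquad \sum_{r\ge0}2^{-r}b_rM_r<\infty. \tag{10}$$
Let $\Sigma$ be the set of joint contents of the registers.

The string $x$ consists of blocks $0,1,\dots,n$, from left to right. Block $0$ is the initial content $\ell_0\in\Sigma$. Block $t\ge1$ updates the register $r=r(t)$, where $2^{r(t)}$ is the largest power of two dividing $t$. Write $M=M_r$, and identify words of $b_r$ bits with $0,\dots,M-1$. The block consists of
$$z,\ h,\ Y_0,\ T_0,\ Y_1,\ T_1,\ \dots,\ T_{M-1},\ Y_M ,$$
in this order. Here $z$ and $h$ are words. Each $Y_i$ is a table of words $Y_i[0],\dots,Y_i[M-1]$. Each $T_i$ is a table with one word for every triple made of an element of $\Sigma$, a word, and a table of $M$ words. The content $\ell_t(x)$ is obtained from $\ell_{t-1}(x)$ by overwriting register $r$ with
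$$Y_{h+1}[a],\qquad\text{where }a=T_h[\ell_{t-1},z,Y_h]. \tag{11}$$
For uniform $x$, every $\ell_t$ is uniform on $\Sigma$.

Put $F=|\Sigma|^{1/2}1[\ell_n=0]$, and define $u$ by (4). Let $Q$ be a random full route with $\mathbb P(Q=q)=u_q^2$. Since (4) conserves energy, $\mathbb P(Q_{>k}=q)=\operatorname{avg}u_q^2$.

Note that (4) processes the string from right to left. If the route $q$ covers the blocks after $t$, we say that its *state at time $t$* is $(I,s)$ when $u_q$ is a positive multiple of $1[\ell_t|_I=s]$. Here $I$ is a set of registers. The state is *full* if $I$ contains all of them. The state at time $n$ is full.

**Lemma 6.** *Condition on the part of $Q$ after block $t\ge1$, and suppose that it has state $(I,s)$. If $r=r(t)\notin I$, then $Q$ vanishes on block $t$ and the state is unchanged. If $r\in I$, there are two possibilities.*

*(a) With probability $(1-1/M)^2$ the block succeeds, which means the following. For some $\bar z,\bar h,\bar a,\bar Y$, and some $\bar s\in\Sigma$ that agrees with $s$ on $I\setminus\{r\}$, the pattern of $Q$ on the block is:*

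- *nonzero on each of the two words $Y_{\bar h+1}[\bar a]$ and $T_{\bar h}[\bar s,\bar z,\bar Y]$;*
- *arbitrary on $z$, $h$ and $Y_{\bar h}$;*
- *zero elsewhere.*

*All such patterns are equally likely. Once $T_{\bar h}$ has been processed, the function is a multiple of*
$$1[\ell_{t-1}=\bar s,\ z=\bar z,\ h=\bar h,\ Y_{\bar h}=\bar Y]. \tag{12}$$
*The state at time $t-1$ is full, with value $\bar s$.*

*(b) Otherwise, $Q$ is nonzero on at most two words of the block, and $r$ is deleted from the state.*

*Proof.* If a nonnegative function vanishes unless its last bit has a prescribed value, both operations in (4) remove this condition and divide by two. This gives a rule for tables. Suppose that the last table is $Z$, and that the function is
$$g_*+\sum_a g_a1[Z[a]=c],$$
where $g_*$ and $g_a\ge0$ depend only on earlier bits. The zero pattern on $Z$ produces $g_*+M^{-1}\sum_ag_a$. A pattern that is nonzero exactly on the word $Z[a]$ produces $M^{-1}g_a$, since its first difference removes all other terms. Every other pattern produces zero.

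If $r\notin I$, the function does not depend on block $t$. Otherwise it is a multiple of $g\,1[Y_{h+1}[a]=s_r]$, where $g$ indicates that $\ell_{t-1}$ agrees with $s$ on $I\setminus\{r\}$. As long as the pattern is zero, the function on reaching $Y_{i+1}$ is
$$g\,\big(M^{-1}1[h>i]+1[h\le i]\,1[Y_{h+1}[a]=s_r]\big).$$
After averaging over $Y_{i+1}$, it does not depend on $T_i$. So either the whole pattern is zero and we obtain $g/M$, or the first nonzero word is some $Y_{\bar h+1}[\bar a]$ and we obtain
$$M^{-1}g\,1[h=\bar h]\,1\big[T_{\bar h}[\ell_{t-1},z,Y_{\bar h}]=\bar a\big].$$
Now apply the table rule to $T_{\bar h}$. The zero pattern gives $M^{-2}g1[h=\bar h]$, and the other possible patterns give $M^{-2}$ times (12).

Comparing squared norms, each of the two zero outcomes has conditional probability $1/M$. Both lead to (b). Every successful pattern ends with $M^{-M-4}1[\ell_{t-1}=\bar s]$, whose norm does not depend on the pattern. ∎

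A block that updates register $r$ therefore contains at most $b_r(M_r+4)$ ones of $Q$, and there are at most $n2^{-r}$ such blocks. Block $0$ has $O(R^2)$ bits. By (10),
$$Q\text{ has at most }C_0n\text{ ones.} \tag{13}$$

### 6.2 A coupling

Given $Q$, we *mark* the bits of $h$ and $Y_{\bar h}$ in each successful block. In block $0$ we mark the registers that belong to the state at time $0$. Whether level $k$ is marked is determined by $Q_{>k}$.

We generate a random string $X$ from left to right. Its unmarked bits are independent fair coins. The marked registers in block $0$ receive their values in the state. In a successful block $t$, whose state at time $t$ is $(I,s)$, we use the following rule.

- If $z(X)=\bar z$, set $h(X)=\bar h$ and $Y_{\bar h}(X)=\bar Y$.
- If $z(X)\ne\bar z$, set $h(X)=\bar h-1 \bmod M$ and $Y_{\bar h}(X)=\bar Y$, with one exception. When $\bar h\ge1$, the entry of $Y_{\bar h}$ with index $T_{\bar h-1}[\ell_{t-1},z,Y_{\bar h-1}]$, evaluated on $X$, is set to $s_r$.

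Each marked bit $X_k$ is a function of $X_{<k}$ and $Q_{>k}$. By (11),
$$z(X)\ne\bar z\ \text{ and }\ \bar h\ge1\quad\Longrightarrow\quad\text{register $r$ of $\ell_t(X)$ equals }s_r. \tag{14}$$
The conditional law of $(Q,X)$ on blocks $0,\dots,t$, given the rest of $Q$, depends only on the state at time $t$.

**Lemma 7.** *Every block $t\ge1$ succeeds with probability at least $1/2$. Moreover, conditionally on a full state $s$ at a time $t\ge0$:*

*(a) $\ell_t(X)=s$ with probability at least $1/2$;*

*(b) the law of $X$ on blocks $0,\dots,t$ has density at most $|\Sigma|$ with respect to the uniform law.*

*Proof.* Put $t_0=t$ and $t_{i+1}=t_i+2^{r(t_i)}$, until $n$ is reached. The numbers $r(t_i)$ increase strictly, and no block strictly between $t_i$ and $t_{i+1}$ updates $r(t_i)$. So if $t_{i+1}$ succeeds, then $r(t_i)$ belongs to the state at time $t_i$. By Lemma 6, all the $t_i$ succeed with probability at least $1-2\sum_rM_r^{-1}\ge1/2$.

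(a) Fix $r$, and let $t'\le t$ be the last block that updates it, or $0$ if there is none. Register $r$ belongs to the state at time $t'$, with value $s_r$. If $t'=0$, it receives this value. Otherwise, except with probability at most $4/M_r$, block $t'$ succeeds and both conditions in (14) hold. Sum over $r$ and use (10).

(b) We show by induction on $t$ that, for any fixed $I$, averaging over uniform values $s$ of the state makes $X$ uniform. Since there are $|\Sigma|$ full states, this implies (b).

The case $t=0$ is immediate. If block $t$ does not succeed, its bits are fresh coins and the previous state is again uniform, so the induction hypothesis applies.

If block $t$ succeeds, then $\bar s,s_r,\bar z,\bar h,\bar Y$ are independent and uniform. The earlier part of $X$ depends on these variables only through $\bar s$, and is uniform by induction. The word $z(X)$ is fresh. Given all this and $\bar z$, the word $h(X)$ is a fixed shift of $\bar h$, so it is uniform and it determines $\bar h$. The table $Y_{\bar h}(X)$ is $\bar Y$ with at most one entry replaced by $s_r$, at a position determined by earlier bits. It is therefore conditionally uniform. All other bits are fresh. ∎

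### 6.3 The signs and the test vector

Call two routes of positive probability *twins* if they differ only at marked levels. At a marked level $u_{0q}=u_{1q}$. Hence twins have the same function $u_q$, the same states and marks, and the same rule for $X$. Put
$$\mu_q(x)=2^k\,\mathbb P(X_{\le k}=x,\ Q_{>k}=q),\qquad x\in\{0,1\}^k .$$
If level $k$ is unmarked, then $\mu_q(xb)=\mu_{0q}(x)+\mu_{1q}(x)$. If it is marked and the rule prescribes the bit $b_*$, then $\mu_q(xb)=2(\mu_{0q}(x)+\mu_{1q}(x))1[b=b_*]$.

Take an independent standard Gaussian $\gamma_{[q]}$ for each twin class of full routes, and define $e\in\mathcal H_0$ by $e_q=u_q\gamma_{[q]}$. On routes of probability zero, put $e_q=0$. We now choose compatible signs in the order $k=1,\dots,N$, and extend $e$ by (5). We maintain the following property.

> $(*_k)$ For each fixed $x\in\{0,1\}^k$, the variables $e_q(x)$ agree on twins, are independent across twin classes, and have law $\mathcal N(0,\mu_q(x))$.

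Property $(*_0)$ holds by definition.

*Default signs.* At an unmarked level, let $\sigma_q(x)$ be the sign of $u_q(x0)-u_q(x1)$, with $\operatorname{sgn}0=1$. Then (5) adds two independent Gaussians, so $(*)$ is preserved.

At a marked level, put $\sigma_q(x)=(-1)^{b_*}$. Since $e_{0q}=e_{1q}$, formula (5) gives $e_q(xb)=2e_{0q}(x)1[b=b_*]$, and $(*)$ is again preserved. This sign is compatible with $F$. In block $0$ that is clear. In a successful block, (12) shows that $u_q$ vanishes when $z(x)\ne\bar z$. When $z(x)=\bar z$, the rule prescribes the only value of the bit on which $u_q$ can be nonzero.

*Exceptional signs.* Let $\mathcal A$ consist of the first levels of the blocks $2,4,\dots,n$. Fix $k\in\mathcal A$, in block $t+1$. Then $r(t)=0$. Level $k-1$ is the last bit of $Y_{M_0}$ in block $t$, and levels $k,k+1$ are the first two bits of $z$ in block $t+1$. None of these three levels is ever marked.

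Call $(x,q)$ *exceptional* if $x\in\{0,1\}^{k-2}$ has $h(x)\ne M_0-1$ in block $t$, and $q=(q_{k+2},\dots,q_N)$ is a route for which block $t+1$ succeeds. Let $\bar z_1$ be the first bit of $\bar z$ in that block, and put
$$\zeta=(-1)^{\bar z_1},\qquad v_i=e_{0i1q}(x),\qquad g_i=e_{1i1q}(x)\qquad(i=0,1).$$
By $(*_{k-2})$, the variables $v_0,v_1,g_0,g_1$ are independent centered Gaussians. The routes $01q$ and $11q$ have the same probability and the same state, so $g_0$ and $g_1$ have equal variances. Consequently,
$$\eta=\zeta\operatorname{sgn}(g_0-g_1)$$
is independent of $(v_0,v_1,g_0+g_1)$. For exceptional pairs, we override the default signs at the three levels by
$$\sigma_{01q}(x)=\sigma_{11q}(x)=\eta,\qquad\sigma_{1q}(xb)=\zeta,\qquad\sigma_q(xbb')=\eta\ \text{ when }b'\ne\bar z_1 .$$

These choices are compatible with $F$. The first differences vanish, because $\ell_t$ does not depend on $Y_{M_0}$ when $h\neq M_0-1$. The other two choices are compatible by (12).

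By (5),
$$e_{i1q}(xb)=v_i+(-1)^b\eta g_i. \tag{15}$$
If $b'=\bar z_1$, it follows that
$$e_{1q}(xbb')=v_0+v_1+(-1)^b\eta(g_0+g_1).$$
If $b'\ne\bar z_1$, it follows that
$$\eta\,e_{1q}(xbb')=\eta(v_0-v_1)+(-1)^b(g_0-g_1).$$
In both cases the signed term entering (5) at level $k+1$ is a centered Gaussian whose variance is the sum of the four variances. It is independent of $e_{0q}(xbb')$. The new signs agree on twins and use only variables attached to extensions of $q$. So $(*_{k+1})$ holds, and the induction continues.

*Proof of Theorem 4.* The maps $H_k$ are orthogonal, so $\langle V,e\rangle=\sum_{k\in\mathcal A}\Gamma_k$, where
$$\Gamma_k=\sum_{q'}\operatorname{avg}_{x,b}\ (-1)^b\,\sigma_{q'}(xb)\,\big(u_{1q'}e_{0q'}-u_{0q'}e_{1q'}\big)(xb).$$
A term has expectation zero over the Gaussians unless $q'=1q$ with $(x,q)$ exceptional. In that case $u_{01q}=u_{11q}$, and by (15) the expectation is
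$$u_{01q}(xb)\,\mathbb E|g_0-g_1|\ \ge\ u_{01q}(xb)\sqrt{\mu_{101q}(x)} .$$

The route $w=01q$ has a full state $s$ at time $t$. If $\ell_t(xb)=s$, Lemma 7(b) gives
$$\mu_{1w}(x)\le\mu_w(xb)\le|\Sigma|\,\mathbb P(Q_{\ge k}=w)=u_w(xb)^2 .$$
So the expectation above is at least $\mu_{1w}(x)1[\ell_t(xb)=s]$. Summing, we get
$$\mathbb E\,\Gamma_k\ge\mathbb P\big(t+1\text{ succeeds},\ Q_{k-1}Q_kQ_{k+1}=101,\ \ell_t(X)=s,\ h(X)\ne M_0-1\text{ in block }t\big).$$

We bound this probability in three stages, each conditional on the previous ones.

1. With probability at least $\frac12\cdot\frac14$, block $t+1$ succeeds and $Q_kQ_{k+1}=01$.
2. With probability at least $1/(4M_0^2)$, block $t$ succeeds with $\bar h=\bar a=M_0-1$ and $Q_{k-1}=1$. This follows from Lemma 6.
3. With probability at least $1/4$, we have $\ell_{t-1}(X)=\bar s$ and $z(X)\ne\bar z$ in block $t$. This follows from Lemma 7(a).

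On these events $h(X)=M_0-2$, and $\ell_t(X)=s$ by (14). Thus $\mathbb E\,\Gamma_k\ge2^{-17}$ and $\mathbb E\langle V,e\rangle\ge2^{-18}n$. Since $\mathbb E\|e\|\le1$, some outcome has $e\ne0$ and $\langle V,e\rangle\ge2^{-18}n\|e\|$. Fix this outcome and normalize $e$. Property 2 follows from (13).

It remains to make all entries strictly positive. Choose $\vartheta>0$ with $(1+\vartheta)^N<2$, and let $\#q$ be the number of ones in $q$. Let $F^\circ$ be the preimage of $(\vartheta^{\#q})_q$ under $H_1\cdots H_N$. By (5), every intermediate entry with route $q$ is at least
$$\vartheta^{\#q}\big(2-(1+\vartheta)^N\big)>0 .$$
For fixed signs, $V$ is linear in $F$. Adding a small positive multiple of $F^\circ$ to $F$, and normalizing, proves the theorem with $c_0=2^{-19}$. ∎

## 7 Proof of Theorem 2

We need two lemmas on periodic functions. We regard a periodic function $g$ on $\mathbb R$ as a function of the first coordinate of $\mathbb R^d$, and write $\|g\|_*$ for its root mean square. For a path $p$ with entries in $\Lambda$, let $\bar Sg(p)$ be the mean of $U[p]g$. In the periodic setting $U^l$ also ranges over $\Lambda$.

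The series in (1) converges locally uniformly away from zero. Letting $J\to\infty$ gives, for real $g$,
$$\|g\|_*^2=\bar Sg(\emptyset)^2+\sum_{\lambda\in\Lambda}\|W_\lambda g\|_*^2 . \tag{16}$$
In particular, $\bar S$ is nonexpansive into $\ell^2$ on functions with a given period.

Fix a smooth $\chi\ge0$ supported in $(0,\frac12)$, with $\int\chi^2=1$. For $|P-1|\le1/4$, let $\chi_P$ be its $P$-periodization. For $|\epsilon|\le1/8$, let $w_\epsilon$ be the $1$-periodic function of mean zero and norm one that is a positive constant on $[0,\frac12+\epsilon)$ and a negative constant on $[\frac12+\epsilon,1)$. Put
$$B_P=\sqrt P\,\bar S\chi_P,\qquad \Omega_\epsilon=\bar Sw_\epsilon .$$

**Lemma 8.** *The vectors $B_P$ and $\Omega_\epsilon$ have norm one. They satisfy $\Omega_{-\epsilon}=\Omega_\epsilon$, $\Omega_\epsilon\to\Omega_0$ as $\epsilon\to0$, and $\|B_P-B_1\|\le C|P-1|$. Moreover, for some $\rho<1$,*
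$$\sum_{|p|\ge l}\big(B_1(p)^2+\Omega_0(p)^2\big)\le C\rho^l .$$

*Proof.* We use the demodulation idea of [8, 11]. For any $\kappa>0$,
$$\big|\nabla|W_\lambda g|\big|\le|(\nabla-i\kappa\lambda\nu)W_\lambda g| .$$
Take squared norms, sum over $\lambda$, and pair the frequencies $\pm\omega$. The frequency $\omega$ of $g$ receives the weight
$$|\omega|^2-\kappa\Delta(\omega)+\frac{\kappa^2}2\sum_\lambda|\lambda\nu|^2\big(|\hat\psi_\lambda(\omega)|^2+|\hat\psi_\lambda(-\omega)|^2\big).$$
Since $\hat\psi(\omega)=O(|\omega|^2)$ at zero, $\Delta$ and the last series are continuous away from zero. Both are multiplied by four when $\omega$ is doubled. By (2), for small $\kappa$ the weight is at most $\rho^2|\omega|^2$, with $\rho<1$.

Iterating this bound, and using (16) and Poincaré's inequality, we get $\|U^lg\|_*\le C\rho^l\|g'\|_*$ for periods at most two. Smoothing the jumps of $w_\epsilon$ at scale $\rho^l$, and using nonexpansiveness, gives $\|U^lw_\epsilon\|_*\le C\rho^{l/2}$. The norm identities and the tail bound now follow by iterating (16).

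The function $w_{-\epsilon}$ is a translate of $-w_\epsilon$, so $\Omega_{-\epsilon}=\Omega_\epsilon$. Continuity at zero follows from nonexpansiveness.

Finally, $\bar S\chi_P$ is the scattering of the $1$-periodic function $\chi_P(P\,\cdot)$ with the filters $\hat\psi_\lambda(\omega/P)$. This function is within $C|P-1|$ of $\chi_1$. Since $|\omega||\nabla\hat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-1})$, we also have
$$\sum_\lambda|\hat\psi_\lambda(\omega/P)-\hat\psi_\lambda(\omega)|^2\le C|P-1|^2 .$$
Replace the filters one layer at a time, as in the telescoping bounds of [8, 7]. The total change is at most $C|P-1|\sum_l\|U^l\chi_1\|_*\le C|P-1|$. ∎

The second lemma is an instance of two-scale convergence [1]. We write $2^jp$ for the path $p$ with all entries multiplied by $2^j$.

**Lemma 9.** *Let $a_i\ge0$ be finitely many functions in $L^2(\mathbb R^d)$ with $a_ia_{i'}=0$ for $i\ne i'$. Let $g_i$ be bounded, real and periodic, and put $f_j(y)=\sum_ia_i(y)g_i(2^j(y_1-c_i))$. For fixed paths $p$ and $p'$, as $j\to\infty$,*
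$$A_0U[p']U[2^jp]f_j\ \longrightarrow\ A_0U[p']\Big(\sum_i\bar Sg_i(p)\,a_i\Big)\qquad\text{in }L^2 .$$

*Proof.* Write $g^{(j)}(y)=g(2^j(y_1-c))$. Then
$$\|W_{2^j\lambda}(ag^{(j)})-a\,(W_\lambda g)^{(j)}\|\le\|g\|_\infty\int|\psi_\lambda(v)|\,\|a(\cdot-2^{-j}v)-a\|\,dv\longrightarrow0 .$$
The modulus acts separately on each term of the sum over $i$. By induction on $|p|$,
$$U[2^jp]f_j-\sum_ia_i\,(U[p]g_i)^{(j)}\to0 .$$
The next operation is convolution with a fixed $\varphi\in L^1$. If $g$ is bounded and periodic with mean zero, then $(ag^{(j)})*\varphi\to0$. Indeed, by density we may assume that $\hat a$ has compact support. The spectrum of $ag^{(j)}$ then escapes to infinity, where $\hat\varphi$ tends to zero. All later operations are continuous. ∎

*Proof of Theorem 2.* Only the lower bound remains. Since $\mathcal C_m\ge\mathcal C_0>0$, we may assume that $m$ is large. We take $J=0$, and use $F,e,\mathcal A$ and the signs from Theorem 4, for an $n$ chosen at the end.

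*Step 1: the signal and the deformation.* Let $|\epsilon|\le1/40$. Give each level $k$ a positive integer exponent $j_k$, and each $k\in\mathcal A$ a second exponent $j_k'$. The exponents increase with $k$, and $j_k<j_k'<j_{k+1}$. By the *iterated limit* we mean that the last exponent tends to infinity first, then the one before it, and so on. Finitely many such limits can be approximated simultaneously.

We construct families $\mathcal I_k$ of intervals with labels in $\{0,1\}^k$, starting from $\mathcal I_0=\{[0,1)\}$. Cut each interval of $\mathcal I_{k-1}$, with label $x$, into cells of length $2^{-j_k}$.

- If $k\notin\mathcal A$, the two halves of each cell enter $\mathcal I_k$, with labels $x0$ and $x1$.
- If $k\in\mathcal A$, put $P_b=1+2\epsilon(-1)^{x_{k-1}+b}$. Cut each cell into two parts of relative lengths $P_0/2$ and $P_1/2$. Cut part $b$ into pieces of length $2^{-j_k'}P_b$. The initial segment of length $2^{-j_k'-1}$ of each piece enters $\mathcal I_k$, with label $xb$. The rest of the piece is a *gap*. On a segment with left endpoint $c$, put $\beta_k(y)=\chi(2^{j_k'}(y-c))$.

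Let $f^\epsilon=F(x)\prod_{k\in\mathcal A}\beta_k$ on the intervals of $\mathcal I_N$ with label $x$, and let $f^\epsilon=0$ elsewhere. If $d>1$, multiply by the indicator of $[0,1]^{d-1}$ in the other variables. Since $\chi_P^2$ has mean $1/P$, we have $\|f^\epsilon\|\to1$ in the iterated limit.

For $\epsilon>0$, let $\theta$ map the gaps and the intervals of $\mathcal I_N$ constructed for $-\epsilon$ affinely onto those constructed for $\epsilon$. Let it be the identity outside $[0,1]$. Its slope is $1$ on the intervals and $(1\pm4\epsilon)/(1\mp4\epsilon)$ on the gaps. So the field $\tau(y)=(y_1-\theta(y_1),0,\dots,0)$ satisfies
$$K_0(\tau)\le18\epsilon, \tag{17}$$
however many levels are deformed.

On each interval of $\mathcal I_k$ with $k<N$, the map $\theta$ differs by at most $2^{-j_{k+1}}$ from the translation that matches the endpoints. As $\chi$ is Lipschitz, $\|L_\tau f^\epsilon-f^{-\epsilon}\|\to0$ in the iterated limit.

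*Step 2: the limiting coefficients.* Let $\mathbf p$ consist of one path $p_k$ for each level, and a second path $p_k'$ for each $k\in\mathcal A$. Concatenate the paths $2^{j_k}p_k$ and $2^{j_k'}p_k'$ in order of decreasing exponent, and call the result $\pi(\mathbf p)$. On any fixed finite set of tuples, $\pi$ is injective and has entries in $\Lambda_0$, once the exponents are large and well separated.

Repeated use of Lemma 9 gives
$$S_0[\pi(\mathbf p)]f^\epsilon\to s^\epsilon(\mathbf p)\,A_01_{[0,1]^d}$$
in the iterated limit, where the number $s^\epsilon(\mathbf p)$ is computed from $F$ level by level. Let $\alpha_0,\alpha_1$ be the current values at the labels $x0,x1$. If $k\notin\mathcal A$, the new value at $x$ is
$$\tfrac12(\alpha_0+\alpha_1)\quad\text{if }p_k=\emptyset,\qquad\tfrac12|\alpha_0-\alpha_1|\,\Omega_0(p_k)\quad\text{otherwise}.$$
If $k\in\mathcal A$, the limit in $j_k'$ leaves the value $\alpha_bB_{P_b}(p_k')/\sqrt{P_b}$ on a fraction $P_b/2$ of each cell. This two-valued function is its mean plus a multiple of $w_{\pm\epsilon}$. The new value is therefore
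$$\begin{cases}\tfrac12\big(\sqrt{P_0}\,B_{P_0}(p_k')\alpha_0+\sqrt{P_1}\,B_{P_1}(p_k')\alpha_1\big)&\text{if }p_k=\emptyset,\\[3pt] \tfrac12\big|\sqrt{P_1}\,B_{P_0}(p_k')\alpha_0-\sqrt{P_0}\,B_{P_1}(p_k')\alpha_1\big|\,\Omega_\epsilon(p_k)&\text{otherwise}.\end{cases} \tag{18}$$

*Step 3: a test vector.* In this step, error terms may depend on $n$. Given $0<\delta<1/2$, choose a finite set of paths such that the normalized restrictions $\tilde B$ and $\tilde\Omega$ of $B_1$ and $\Omega_0$ to this set are within $\delta$ of $B_1$ and $\Omega_0$. With $q_k=1[p_k\ne\emptyset]$, define the finitely supported unit vector
$$\xi(\mathbf p)=e_q\prod_{k:\,q_k=1}\tilde\Omega(p_k)\prod_{k\in\mathcal A}\tilde B(p_k').$$

On the support of $\xi$, the recursion at $\epsilon=0$ is (4) multiplied by positive constants. By property 1 of Theorem 4, none of its differences vanishes. So for small $|\epsilon|$, every modulus in Step 2 is multiplication by the corresponding sign $\sigma_q(x)$.

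Each step of the recursion is then linear, and we can sum over its paths separately. This gives
$$\langle s^\epsilon,\xi\rangle=\sum_qe_q\,\kappa_\epsilon(q)\,Z^\epsilon_q .$$
Here $\kappa_\epsilon(q)$ is a product of factors $\langle\Omega_0,\tilde\Omega\rangle$ and $\langle\Omega_\epsilon,\tilde\Omega\rangle$. It is even in $\epsilon$, and equals $1+O(\delta)+o(1)$ as $\epsilon\to0$. The vector $Z^\epsilon$ is the output of the signed recursion with the factors $\Omega$ omitted and with $B_P(p_k')$ replaced by $\langle B_P,\tilde B\rangle$.

Since $B_P$ and $B_1$ are unit vectors, Lemma 8 gives, for $P=1\pm2\epsilon$,
$$|\langle B_P-B_1,\tilde B\rangle|\le\tfrac12\|B_P-B_1\|^2+\delta\|B_P-B_1\|=O(\epsilon^2+\delta|\epsilon|).$$
Expanding the square roots in (18), we see that the step at a level $k\in\mathcal A$ is
$$\langle B_1,\tilde B\rangle\,(H_k+\epsilon D_kH_k)+O(\epsilon^2+\delta|\epsilon|).$$
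The other steps are $H_k$. Hence $Z^\epsilon-Z^{-\epsilon}=2\epsilon V+O(\epsilon^2+\delta|\epsilon|)$. Choosing first $\delta$ and then $\epsilon>0$ small enough, Theorem 4 yields
$$\langle s^\epsilon-s^{-\epsilon},\xi\rangle\ge c_0n\epsilon .$$

Now fix exponents that approximate the iterated limits well enough, and put $f=f^\epsilon$. Then $\|f\|\le2$ and
$$\Big\|\sum_{\mathbf p}\xi(\mathbf p)\big(S_0[\pi(\mathbf p)]f-S_0[\pi(\mathbf p)]L_\tau f\big)\Big\|\ge c_1n\epsilon, \tag{19}$$
where $c_1=\frac12c_0\|A_01_{[0,1]^d}\|>0$.

*Step 4: the depth.* From here on, constants do not depend on $n$. Draw $\mathbf p$ with probability $\xi(\mathbf p)^2$. Given $q$, the length $|\pi(\mathbf p)|$ is a sum of at most $(C_0+1)n$ terms, by property 2 of Theorem 4. By Lemma 8, each term has a bounded fourth moment. The inequalities of Minkowski and Markov give
$$\|\xi\,1[\,|\pi(\mathbf p)|>l\,]\|\le C(n/l)^2 .$$
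Split the paths longer than $m$ into the ranges $2^im<|\pi(\mathbf p)|\le2^{i+1}m$. By Cauchy–Schwarz, Proposition 3 and (17), their total contribution to (19) is at most
$$\sum_{i\ge0}C\Big(\frac n{2^im}\Big)^2\,2^{i+1}m\,\epsilon\le C_2\frac{n^2}m\,\epsilon .$$
Therefore
$$\|S_0^mL_\tau f-S_0^mf\|\ge\big(c_1-C_2\,n/m\big)\,n\epsilon .$$
Take $n$ to be the largest power of two not exceeding $c_1m/(2C_2)$. Together with (17) and $\|f\|\le2$, this gives $\mathcal C_m\ge cm$.

The number $\epsilon$ may be arbitrarily small. Cutting off $\tau$ outside $[0,1]^{d-1}$ in the last $d-1$ variables leaves $L_\tau f$ unchanged, and changes (17) only by a constant factor. Mollifying $\tau$ does not increase $K_0(\tau)$, and changes $L_\tau f$ arbitrarily little. Finally, $f$ can be approximated in $L^2$ by functions in $C_c^\infty$. Since $S_0^m$ is nonexpansive, the lower bound persists for $f,\tau\in C_c^\infty$. ∎
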